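# Aligned Reduction Maps: Single-Node Breakings Are Most Expressive at Every Order on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings that are computed once and then reused should support predictions about node sets of any size. For the parallel breaking architecture of Bevilacqua et al. (2025), the known guarantee depends on that size: breaking one node at a time gives most-expressive representations of links, while sets of $r$ nodes are covered by breaking $r-1$ nodes jointly. We replace $r-1$ by $\min\{r-1,\kappa(G)+1\}$, where $\kappa(G)$ is the number of nodes that must be fixed before the symmetries of $G$ become those of a planar graph. In particular, on every planar graph the same $n$ single-node views are most expressive at all orders at once. On graphs of Euler genus $g\ge 2$, breaking $O(g\log g)$ nodes suffices at all orders. The improvement comes from a new reduction map that follows each target node across views and has size polynomial in $r$. For reductions of this form, the bound $\kappa+1$ is optimal for every value of $\kappa$.

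## 1 Introduction

A pre-trained graph model is most useful when its stored embeddings can serve tasks that were unknown during training. These tasks may concern nodes, links, or larger node sets, and the size of the set is called the *order* of the task. One permutation-equivariant embedding per node is already insufficient at order two (Srinivasan & Ribeiro, 2020; Zhang et al., 2021).

Bevilacqua et al. (2025) address this with *holographic node representations*. An expansion map stores several views of each node, obtained by marking, or *breaking*, selected nodes. A reduction map then pools the stored views of a target set. Their Theorem 4.5 shows that $n$ single-node views, computed by a node-most-expressive model, give most-expressive link representations. Their Theorem B.4 reaches order $r$ by breaking $r-1$ nodes jointly, which takes $\binom{n}{r-1}$ views. Wang et al. (2025, Theorem 25) obtain the same count $r-1$ for subset labeling. To our knowledge, this is the best previous guarantee for expansions of this kind. *It calls for a larger expansion whenever the order grows, although the expansion is the part meant to be reused.*

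We show that the number of broken nodes can be bounded by a property of the graph that does not involve the order. On planar graphs, the single-node expansion already contains everything needed at every order. The original reduction loses some of this information because it pools the target nodes separately within each view. We instead pool over views first, keeping up to three target nodes aligned, and then refine the result on the target set alone.

Our contributions are:

(1) A reduction map that makes the unchanged single-node expansion most expressive at every order on planar graphs, and on all graphs with the same symmetries as a planar graph;

(2) A guarantee for all graphs, which replaces $r-1$ jointly broken nodes by $\min\{r-1,\kappa(G)+1\}$, together with a bound on $\kappa(G)$ in terms of genus;

(3) Examples showing that $\kappa+1$ is optimal for reductions of this form, and that the genus bound is optimal up to a logarithmic factor.

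**Notation.** A graph $G=(\boldsymbol A,\boldsymbol X)$ is finite, simple and undirected, with node set $V$ of size $n$ and node features $\boldsymbol X$. Isomorphisms preserve features. We write $\mathrm{Aut}(G)_F$ for the group of automorphisms fixing each node of $F$. For tuples or sets of nodes, $\mathbf x\sim\mathbf y$ means that an automorphism maps $\mathbf x$ to $\mathbf y$. For tuples, $\mathbf x\equiv\mathbf y$ means that $(x_i,x_j)\sim(y_i,y_j)$ for all $i,j$. Tuples may repeat nodes. Double braces denote multisets, $\oplus$ denotes feature concatenation, and $\mathbb 1_t$ is the indicator vector of node $t$.

## 2 Symmetry Breakings and Task Order

We use the notion of expressivity of Bevilacqua et al. (2025), stated for one graph at a time. The graph it is compared with is unrestricted.

**Definition 2.1** (Most-Expressive Representations). A map $R$ is *structural* if $R(G,S)$ depends only on the isomorphism class of $(G,S)$. It is *most expressive on $G$ at order $r$* if, for every $r$-set $S$ of $G$ and every $r$-set $S'$ of any graph $G'$,
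$$R(G,S)=R(G',S')\iff (G,S)\cong(G',S').$$

A model $f$ is *node-most-expressive* if $f(G)_v=f(G')_{v'}$ holds exactly when $(G,v)\cong(G',v')$. We keep the hypotheses of the theorem we improve: throughout, $f$ is node-most-expressive, and $\phi,\rho$ denote injective multiset functions.

**Definition 2.2** ($k$-Node Expansion). For $F=(u_1,\dots,u_{k-1})\in V^{k-1}$, let $G^F$ be $G$ with features $\boldsymbol X^F=\boldsymbol X\oplus\mathbb 1_{u_1}\oplus\dots\oplus\mathbb 1_{u_{k-1}}$. The *$k$-node expansion* consists of the $n^k$ views
$$\boldsymbol V_{(F,t),v}=f(\boldsymbol A,\boldsymbol X^F\oplus\mathbb 1_t)_v,\qquad F\in V^{k-1},\ t\in V. \tag{1}$$

For $k=1$ we write $\boldsymbol V_{t,v}$. This is the parallel breaking expansion of Bevilacqua et al. with initial embedding $\boldsymbol X$ and one selector listing all nodes; we do not need their unmarked view. For $k\ge2$, our broken nodes carry distinct marks, whereas theirs share one mark.

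With one selector, their reduction is
$$S\mapsto\rho\Big(\Big\{\!\!\Big\{\phi\big(\{\!\{\boldsymbol V_{t,x}:x\in S\}\!\}\big):t\in V\Big\}\!\!\Big\}\Big). \tag{2}$$

**Why the reduction must change.** Equation (2) does not record which entries of different views belong to the same target node. This loses information even on forests.

**Proposition 2.3** (Failure of within-view pooling). *There is a forest with two non-isomorphic sets of eight nodes on which Equation (2) takes the same value.*

All proofs are in Appendix B.

## 3 Planar Symmetries

Which entries of Equation (1) coincide depends only on the action of $\mathrm{Aut}(G)$. Our parameter is therefore a property of that action.

**Definition 3.1** (Planar Defect). A permutation group on $V$ is *planar* if it is the automorphism group of some planar graph on $V$, with arbitrary node features. The *planar defect* $\kappa(G)$ is the least size of a set $F\subseteq V$ for which $\mathrm{Aut}(G)_F$ is planar.

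Fixing further nodes keeps a group planar, since each of them can be given its own feature.

### 3.1 Interpreting the Definition

Planar graphs and their complements have defect zero. So does any graph whose automorphism group is a product of symmetric groups on disjoint node sets, however dense the graph is. More generally, only the nodes moved by automorphisms matter.

**Proposition 3.2** (Bounds on the defect).

*(a) If the nodes moved by $\mathrm{Aut}(G)_F$ induce a planar subgraph, then $\kappa(G)\le|F|$. This holds in particular if $G-F$ is planar.*

*(b) There is an absolute constant $C_0$ such that every graph of Euler genus $g$ satisfies $\kappa(G)\le C_0\,g\log(g+2)$.*

## 4 An Architecture for Aligned Reductions

Section 4.1 treats ordered tuples, and Section 4.2 passes from tuples to sets. Section 4.3 states the main theorem and its sharpness.

### 4.1 Aligned Pooling

For a tuple $\mathbf x=(x_1,\dots,x_s)$, define
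$$c(\mathbf x)=\rho\big(\{\!\{(\boldsymbol V_{t,x_1},\dots,\boldsymbol V_{t,x_s}):t\in V\}\!\}\big). \tag{3}$$
Each target node keeps the same position in every view.

**Theorem 4.1** (Single-node breakings determine tuples). *Let $\kappa(G)=0$. For tuples $\mathbf x,\mathbf y$ of equal length, the following are equivalent:*

*(i) $\mathbf x\sim\mathbf y$;*

*(ii) $c(\mathbf x)=c(\mathbf y)$;*

*(iii) $(x_i,x_j,x_l)\sim(y_i,y_j,y_l)$ for all $i,j,l$.*

The proof places the nodes in $\mathbb R^3$ so that automorphisms act orthogonally. Orbits of pairs then determine inner products, and hence determine the positions of a tuple up to an orthogonal map. Pooling over all views certifies that this map comes from an automorphism.

### 4.2 Aligned Reduction Algorithm

One could represent a set by pooling Equation (3) over its $r!$ orderings. Algorithm 1 avoids this cost. It evaluates $c$ only on pairs and triples, and afterwards works inside $S$.

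**Algorithm 1** Aligned reduction $\Phi(G,S)$, for $|S|=r\ge1$

1. Compute $c$ on $S^2$ and $S^3$. Set $h_0(x)=0$ for $x\in S$.
2. For $\ell=0,\dots,r-1$ and all $x,a,b\in S$, compute
$$m_\ell(x,a,b)=\phi\big(\{\!\{(c(x,w),c(a,w),c(b,w),h_\ell(w)):w\in S\}\!\}\big),$$
$$h_{\ell+1}(x)=\Big(h_\ell(x),\ \phi\big(\{\!\{(c(x,a,b),m_\ell(x,a,b)):(a,b)\in S^2\}\!\}\big)\Big).$$
3. Return $\phi(\{\!\{h_r(x):x\in S\}\!\})$.

In the $k$-node expansion, the views with a common prefix $F$ are the single-node views of $G^F$. We reduce each such group and pool the results:
$$R_k(G,S)=\rho\big(\{\!\{\Phi(G^F,S):F\in V^{k-1}\}\!\}\big). \tag{4}$$
This reduction reads only the stored embeddings of the nodes in $S$. It does not access the adjacency matrix or call $f$ again.

### 4.3 Aligned Reductions Are Most Expressive

**Theorem 4.2** (Main theorem). *For every $k\ge1$, the map $R_k$ is structural. It is most expressive on $G$ at order $r$ whenever*
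$$k\ \ge\ \min\{r-1,\ \kappa(G)+1\}.$$

The case $k=1$, $r=2$ recovers the guarantee of Theorem 4.5 of Bevilacqua et al. on all graphs. The case $k=r-1$ recovers the number of broken nodes in their Theorem B.4. The second term of the minimum does not depend on $r$, and Proposition 3.2 gives the following.

**Corollary 4.3** (One expansion for all orders). *On every planar graph, the $n$ single-node views give most-expressive representations of every order $1\le r\le n$. The same holds for the $(a+1)$-node expansion if deleting $a$ nodes makes the graph planar, and for an $O(g\log g)$-node expansion if the graph has Euler genus $g\ge2$.*

At $\kappa=0$ one broken node is needed, because unmarked node embeddings do not determine links even on a six-cycle. The next result shows that $\kappa+1$ cannot be lowered for any other value of $\kappa$.

**Theorem 4.4** (Sharpness). *For every $k\ge1$, put $r=4k-1$. There is a graph $G$ with $8r$ nodes, maximum degree $4$, treewidth at most $11$ and $\kappa(G)=k$, and two tuples $\mathbf x,\mathbf y$ listing non-isomorphic $r$-sets, such that*
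$$\Big\{\!\!\Big\{\{\!\{(\boldsymbol V_{(F,t),x_i})_{i}:t\in V\}\!\}:F\in V^{k-1}\Big\}\!\!\Big\} \tag{5}$$
*is unchanged when $\mathbf x$ is replaced by $\mathbf y$.*

Thus every reduction that is a function of (5), including $R_k$, fails on $G$. For $k=1$, this covers every reduction that reads the target embeddings and ignores the order of the views. Some hypothesis on the graph is therefore necessary already at order three. These graphs have $O(k)$ edges, and hence Euler genus $O(k)$. So for such reductions, the genus bound in Corollary 4.3 is optimal up to the logarithm.

## 5 Conclusion

The number of jointly broken nodes need not grow with the task order. It is bounded by one more than the planar defect, and on planar graphs the expansion known to suffice for links suffices for all node sets. The result concerns expressivity and retains the assumption of a node-most-expressive model. We do not show that ordinary message passing can replace that model. We also leave open whether the logarithm in the genus bound is necessary.

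## A Technical Details on Planar Graphs

This appendix sets up the decomposition used in the proofs. Its three lemmas are proved in Appendix B.4.

### A.1 Pieces and Cores

**Definition A.1** (Piece). A *piece* is a graph $H$ with a *boundary* $\partial H$ of at most two nodes, such that:

- the *interior* $H^\circ=V(H)\setminus\partial H$ is nonempty and connected;
- each boundary node has a neighbor in $H^\circ$;
- the graph $H^+$, obtained by joining the boundary nodes if there are two, is planar.

Isomorphisms of pieces map boundary onto boundary. Inside a piece $H$, the relations $\sim$ and $\equiv$ refer to its own automorphism group.

**Definition A.2** (Core). Let $\partial H\subsetneq C\subseteq V(H)$. Each connected component $D$ of $H-C$ defines a *child* $H[D\cup N(D)]$, whose boundary is the set $N(D)$ of neighbors of $D$ in $C$. The *frame* is $H^+[C]$ with an edge added for each two-node boundary of a child, without parallel edges. We call $C$ a *core* if:

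- $C$ is invariant under $\mathrm{Aut}(H)$;
- every child is a piece;
- the frame is a single node, a single edge, a cycle, or a 3-connected planar graph.

**Lemma A.3.** *Every piece has a core.*

Choose a core for one piece in each isomorphism class and transport it to the others. This is well defined by invariance, and it makes every isomorphism of pieces preserve cores. Children have nonempty boundaries and strictly smaller interiors.

Call two children *parallel* if they have the same boundary and some isomorphism between them fixes it pointwise.

**Lemma A.4** (Gluing). *Let $q$ be an automorphism of the frame that preserves features and $\partial H$. Let $J\mapsto J'$ be a permutation of the children, with isomorphisms $J\to J'$ that agree with $q$ on $\partial J$. Together these maps form an automorphism of $H$.*

### A.2 Positions

Mani (1971) proved that every 3-connected planar graph is the graph of a convex 3-polytope whose isometries induce all automorphisms of the graph.

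Place the nodes $v$ of the frame at points $p(v)\in\mathbb R^3$ forming a single point, a segment, a regular polygon, or such a polytope, with their centroid at the origin. Every frame automorphism is then induced by an orthogonal map. Distinct nodes and edges of the frame have disjoint relative interiors. In the polytope case, none of them contains the origin.

We extend $p$ to each node $x$ in the interior of a child $J$:

- If $\partial J=\{u\}$, call $x$ *polar* and set $p(x)=p(u)$.
- If $\partial J=\{u,v\}$ and some automorphism of $J$ fixes $x$ and swaps $u,v$, call $x$ *neutral* and set $p(x)=\frac12p(u)+\frac12p(v)$.
- Otherwise call $x$ *polar*, choose one boundary node $u$, and set $p(x)=\frac23p(u)+\frac13p(v)$, where $v$ is the other.

In the last case, every automorphism of $(J,x)$ fixes both boundary nodes. We can therefore choose $u$ compatibly with all isomorphisms of pairs $(J,x)$, and we do so. It follows that each $\gamma\in\mathrm{Aut}(H)$ has an orthogonal map $Q_\gamma$ with $p(\gamma x)=Q_\gamma p(x)$ for all $x\in V(H)$. In particular,
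$$(x,z)\sim(x',z')\ \Longrightarrow\ \langle p(x),p(z)\rangle=\langle p(x'),p(z')\rangle. \tag{6}$$

**Lemma A.5** (Positions determine attachments). *Let $q$ be a frame automorphism induced by an orthogonal map $Q$. Let $\psi:J\to J'$ be an isomorphism between children, and let $x\in J^\circ$ satisfy $p(\psi x)=Qp(x)$. Then $q(\partial J)=\partial J'$, and some isomorphism $J\to J'$ sends $x$ to $\psi x$ and agrees with $q$ on $\partial J$. If $x$ is polar, then $\psi$ itself does so.*

We also use an elementary fact.

**(L)** Suppose that vectors $\xi,\xi'$ have equal norms, and equal inner products with a spanning set of a subspace $W$ containing $\xi$. Then $\xi'=\xi$.

Indeed, the projection of $\xi'$ onto $W$ is $\xi$, and equality of norms makes the remaining component zero.

## B Proofs

### B.1 Section 2 Proofs

*Proof of Proposition 2.3.* Take two copies of the complete binary tree of depth three. In each copy, give the children of the root the features "left" and "right", and give all other nodes a third, common feature. There are four *branches* below the roots, each with four leaves. Let $\alpha$ be an automorphism of order two exchanging the trees.

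Let $S$ contain two sibling leaves from each branch of the first tree, and two non-sibling leaves from each branch of the second. Let $S'$ agree with $S$ on the left branches and with $\alpha S$ on the right branches. Only $S$ has two sibling pairs in one tree, so $S\not\sim S'$.

The stabilizer of a node $t$ is transitive on the leaves of every branch not containing $t$. Hence, among sets with two leaves per branch, the inner multiset of Equation (2) depends only on the selection in the branch containing $t$, if there is one.

If $t$ is a root or lies in a left branch, this multiset is therefore the same for $(t,S)$ and $(t,S')$. If $t$ lies in a right branch, it is the same for $(t,S)$, for $(\alpha t,\alpha S)$, and for $(\alpha t,S')$. This matches the views bijectively. $\square$

### B.2 Section 3 Proofs

*Proof of Proposition 3.2(a).* Let $Z\supseteq F$ be the set of nodes fixed by $\mathrm{Aut}(G)_F$. Delete all edges incident to $Z$, and give each node of $Z$ its own feature. Append to the feature of every other node its former set of neighbors in $Z$. The resulting graph is planar. Its automorphisms are exactly the automorphisms of $G$ fixing $Z$ pointwise, and these form $\mathrm{Aut}(G)_F$. $\square$

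The *face-width* of an embedding is the least number of nodes on a non-contractible simple closed curve that meets the graph only in nodes. For part (b) we use additivity of Euler genus over connected components, and the following two results.

- If a connected graph has an embedding of face-width $w\ge3$ in a surface other than the sphere, then exactly one triconnected component of its blocks is nonplanar. That component is 3-connected and embeds in the same surface with face-width $w$ (Robertson & Vitray, 1990; Mohar & Thomassen, 2001, Section 5.5).
- There is an absolute constant $C_1$ with the following property. If a 3-connected graph has an embedding of face-width at least $C_1\log(g+2)$ in a surface of Euler genus $g$, then all its embeddings in that surface have the same facial cycles (Mohar, 1995; Seymour & Thomas, 1996).

*Proof of Proposition 3.2(b).* Put $w=\max\{3,\lceil C_1\log(g+2)\rceil\}$. We grow sets $F$ and $Z$, both initially empty, so that $\mathrm{Aut}(G)_F$ fixes $Z$ pointwise. Let
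$$\mu=\sum_D(2g_D-1),$$
where $D$ ranges over the nonplanar components of $G-Z$ and $g_D$ is the Euler genus of $D$. Initially $\mu\le2g$. While $\mu>0$, choose such a component $D$ and embed it in a surface of Euler genus $g_D$.

*Face-width less than $w$.* Add the nodes on a curve attaining the face-width to both $F$ and $Z$. Cut along the curve and cap the holes. This gives either one surface of smaller Euler genus, or two surfaces of positive Euler genera summing to $g_D$. By additivity, a graph in a surface of Euler genus $g'$ contributes at most $\max\{0,2g'-1\}$ to $\mu$. So $\mu$ decreases in both cases.

*Face-width at least $w$.* Let $K$ be the unique nonplanar triconnected component of $D$. Add to $F$ three consecutive nodes of a facial cycle of $K$. An automorphism fixing the new $F$ preserves $D$, hence $K$, and hence the set of facial cycles of $K$.

These cycles determine the cyclic order of the neighbors of each node up to reversal, and all degrees in $K$ are at least three. So if the automorphism fixes a node $v$ and two consecutive neighbors, it fixes all neighbors of $v$, and it fixes every facial cycle through $v$ pointwise. The same condition then holds at each neighbor of $v$. By connectivity, it fixes $V(K)$ pointwise.

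Add $V(K)$ to $Z$. Every subdivision of $K_5$ or $K_{3,3}$ in $D$ has its branch nodes in a nonplanar triconnected component, so $D-V(K)$ is planar. Again $\mu$ decreases.

After at most $2g$ steps, $G-Z$ is planar and $|F|\le2gw$. Part (a) completes the proof. $\square$

### B.3 Section 4 Proofs

Since $f$ is node-most-expressive and $\rho$ is injective, in any graph $c(\mathbf x)=c(\mathbf y)$ holds exactly when there is a bijection $\beta:V\to V$ with
$$(t,x_i)\sim(\beta t,y_i)\qquad\text{for all }t\text{ and }i. \tag{7}$$
Taking $t=x_j$ and $i=j$ gives $\beta x_j=y_j$. Consequently,
$$c(\mathbf x)=c(\mathbf y)\ \Longrightarrow\ \mathbf x\equiv\mathbf y. \tag{8}$$

We first determine when pairwise equivalence suffices inside a piece. For a set $I$ of indices, $\mathbf x_I$ denotes the corresponding subtuple.

**Lemma B.1.** *Let $\mathbf x\equiv\mathbf y$ in a piece $H$. Each of the following conditions implies $\mathbf x\sim\mathbf y$.*

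*(a) $p(x_i)=p(y_i)$ for all $i$.*

*(b) $\partial H\neq\emptyset$.*

*(c) $\mathbf x_I\sim\mathbf y_I$ for some $I$ such that the span of $\{p(x_i):i\in I\}$ contains every $p(x_j)$.*

*Proof.* We prove the three statements together by induction on $|H^\circ|$.

(a) Automorphisms preserve the core $C$, and $p$ is injective on $C$. So $x_i\in C$ exactly when $y_i\in C$, and in that case $x_i=y_i$.

Let $J$ be a child for which $I=\{i:x_i\in J^\circ\}$ is nonempty. Since $\mathbf x\equiv\mathbf y$, the nodes of $\mathbf y_I$ lie in the interior of one child $J'$, and the assignment $J\mapsto J'$ is injective. For all $i,j\in I$, an automorphism of $H$ restricts to an isomorphism $J\to J'$ sending $(x_i,x_j)$ to $(y_i,y_j)$.

Apply Lemma A.5 with $q$ the identity. It gives $\partial J=\partial J'$ and, for each $i\in I$, an isomorphism $J\to J'$ that fixes the boundary pointwise and sends $x_i$ to $y_i$. Let $\mathbf u$ list $\partial J$. Every pair of entries of $(\mathbf u,\mathbf x_I)$ is now mapped to the corresponding pair of $(\mathbf u,\mathbf y_I)$ by some isomorphism $J\to J'$. Identify $J'$ with $J$ through any one isomorphism and apply (b) inductively. This yields an isomorphism $J\to J'$ that fixes $\mathbf u$ and sends $\mathbf x_I$ to $\mathbf y_I$.

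In particular, $J$ and $J'$ are parallel. Extend $J\mapsto J'$ to a permutation within each parallel class, and apply Lemma A.4 with $q$ the identity.

(c) After applying an automorphism to $\mathbf y$, we may assume $\mathbf x_I=\mathbf y_I$. Equation (6) and fact (L) then give $p(y_j)=p(x_j)$ for all $j$. Apply (a).

(b) Let $o$ be the average of $p$ over $\partial H$. Every $Q_\gamma$ fixes $o$. Let $W$ be the span of $o$ and all the $p(x_j)$. If $\dim W=3$, the frame is placed as a polytope, so $o\ne0$. In every case, therefore, $W$ is spanned by $o$ and $\{p(x_i):i\in I\}$ for some $I$ with $|I|\le2$.

Since $\mathbf x\equiv\mathbf y$, we may assume $\mathbf x_I=\mathbf y_I$. For each $j$, the vectors $p(x_j)$ and $p(y_j)$ have equal norms and equal inner products with this spanning set. They are equal by (L), and (a) applies. $\square$

*Proof of Theorem 4.1.* Clearly (i) implies (ii) and (iii). By Equation (7), all three conditions depend only on the permutation group $\mathrm{Aut}(G)$, so we may assume that $G$ is planar. Both (ii) and (iii) imply $\mathbf x\equiv\mathbf y$.

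**Connected graphs.** Regard $G$ as a piece with empty boundary. Condition (iii) implies (i) by Lemma B.1(c), since three vectors suffice to span.

Now assume (ii), and let $\beta$ satisfy Equation (7). If the $p(x_i)$ span a space of dimension at most two, Lemma B.1(c) applies again. Otherwise the frame is placed as a polytope. By Equation (6), there is an orthogonal map $Q$ with $Qp(x_i)=p(y_i)$ for all $i$. For every node $t$,
$$\langle p(\beta t),p(y_i)\rangle=\langle p(t),p(x_i)\rangle=\langle Qp(t),p(y_i)\rangle .$$
The $p(y_i)$ span $\mathbb R^3$, so
$$p(\beta t)=Qp(t)\qquad\text{for all }t\in V. \tag{9}$$

Since $t\sim\beta t$, the bijection $\beta$ preserves features and the core $C$. By Equation (9), $Q$ permutes the vertices of the polytope. Hence $q=\beta|_C$ is a feature-preserving automorphism of the frame.

We next extend $q$ to $G$. Let $t\in J^\circ$ for a child $J$. An automorphism sending $t$ to $\beta t$ maps $J$ onto the child $J'$ with $\beta t\in J'^\circ$. By Equation (9) and Lemma A.5, some isomorphism $J\to J'$ agrees with $q$ on $\partial J$.

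For a parallel class $\mathcal J$, let $q\mathcal J$ consist of the children onto which its members can be mapped by isomorphisms agreeing with $q$ on the boundary. We have just seen that $q\mathcal J$ is nonempty. Composing such isomorphisms and their inverses shows that $q\mathcal J$ is one parallel class, and that $\mathcal J\mapsto q\mathcal J$ is injective.

The map $\beta$ sends the interior nodes of members of $\mathcal J$ injectively to interior nodes of members of $q\mathcal J$. All these children have interiors of the same size, so $|\mathcal J|\le|q\mathcal J|$. Summing over classes forces equality for each class. By Lemma A.4, $q$ extends to an automorphism $\gamma$ of $G$.

Since $p(C)$ spans $\mathbb R^3$, we have $Q_\gamma=Q$. Thus $p(\gamma x_i)=p(y_i)$ for all $i$, and also $\gamma\mathbf x\equiv\mathbf y$. Lemma B.1(a) gives (i).

**Disconnected graphs.** Since $\mathbf x\equiv\mathbf y$, sending the component of $x_i$ to that of $y_i$ defines an injective map $D\mapsto D'$ between isomorphic components. Under (ii), Equation (7) also gives $\beta D=D'$. After identifying $D'$ with $D$, condition (7) or (iii) holds inside $D$ for the subtuples lying there. The connected case gives an isomorphism $D\to D'$ that matches these subtuples. The remaining components can be matched by isomorphism type. $\square$

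Condition (iii) cannot be weakened to pairs. Subdivide each edge of $K_4$ once, and give each of the three pairs of opposite subdivision nodes its own feature. Automorphisms flip exactly the even subsets of these three pairs. Two transversals differing in one entry are therefore pairwise equivalent but not isomorphic.

We now pass from tuples to sets. Call a relation $\approx$ between node sets $S$ and $S'$ of $G$ *stable* if it has the following property. Whenever $x\approx y$ and $a,b\in S$, there are $\gamma\in\mathrm{Aut}(G)$ with $\gamma x=y$ and a bijection $\beta:S\to S'$ such that
$$w\approx\beta w\quad\text{and}\quad(z,w)\sim(\gamma z,\beta w)\qquad\text{for all }w\in S,\ z\in\{x,a,b\}. \tag{10}$$

For a planar graph $G$, the *pieces of $G$* are its connected components with empty boundary, their children, the children of those, and so on. Pieces at the same depth have disjoint interiors, and $\mathrm{Aut}(G)$ permutes them. In particular, an automorphism fixing a node of $H^\circ$ restricts to an automorphism of $H$.

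**Lemma B.2.** *Let $G$ be planar, let $\approx$ be stable, and let $x\approx y$. For every piece $H$ of $G$ with $x\in H^\circ$, there are $\gamma\in\mathrm{Aut}(G)$ with $\gamma x=y$ and an isomorphism $\psi:H\to\gamma H$ such that*
$$\psi|_{\partial H}=\gamma|_{\partial H},\qquad \psi(S\cap H^\circ)=S'\cap(\gamma H)^\circ .$$

*Proof.* We use induction on $|H^\circ|$, simultaneously for all $S$, $S'$ and $\approx$. Let $C$ and $p$ be the core and positions of $H$.

Choose $a,b\in S\cap H^\circ$ so that the span of $p(x),p(a),p(b)$ contains $p(S\cap H^\circ)$. This is possible because $p(x)\ne0$ whenever the frame is placed as a polytope. Take $\gamma$ and $\beta$ as in Equation (10). Replacing $S'$ by $\gamma^{-1}S'$, and transporting $\approx$ and $\beta$, we may assume that $\gamma$ is the identity. It suffices to find an automorphism of $H$ that fixes $C$ pointwise and maps $S\cap H^\circ$ onto $S'\cap H^\circ$.

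**Positions agree.** For each $z\in\{x,a,b\}$ and $w\in S$, some automorphism of $G$ fixes $z$ and sends $w$ to $\beta w$. This automorphism preserves $H$ and $C$. So $\beta$ maps $S\cap H^\circ$ onto $S'\cap H^\circ$ and preserves membership in $C$. Equation (6) and (L) give
$$p(\beta w)=p(w)\qquad\text{for all }w\in S\cap H^\circ. \tag{11}$$
In particular, $S$ and $S'$ agree on $C\cap H^\circ$.

**Children agree.** The map $\beta$ may send nodes of one child to several children, so we compare the children by counting.

A *decorated child* is a pair $(J,U)$ consisting of a child $J$ and a set $U\subseteq J^\circ$. Two decorated children have the same *type* if they have the same boundary and some isomorphism fixing that boundary pointwise matches their decorations. Call $w\in U$ a *witness* if $w$ is polar, or if $U$ contains no polar node. For $U\ne\emptyset$, the number of witnesses is positive and depends only on the type.

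Let $w\in U=S\cap J^\circ$. Let $J'$ be the child with $\beta w\in J'^\circ$, and put $U'=S'\cap J'^\circ$. Apply the induction hypothesis to $J$ and $w\approx\beta w$. It gives $\delta\in\mathrm{Aut}(G)$ with $\delta w=\beta w$, which forces $\delta J=J'$. It also gives an isomorphism $\chi:J\to J'$ that agrees with $\delta$ on $\partial J$ and satisfies $\chi U=U'$.

The map $\delta$ shows that $w$ is polar exactly when $\beta w$ is. The map $\chi$ shows that $U$ contains a polar node exactly when $U'$ does. Hence $w$ is a witness exactly when $\beta w$ is. By Equation (11) and Lemma A.5, $\partial J=\partial J'$.

If $w$ is a witness, then $(J,U)$ and $(J',U')$ have the same type:

- If $w$ is polar, Lemma A.5 shows that $\delta$, and hence $\chi$, fixes $\partial J$ pointwise.
- Otherwise $\partial J=\{u,v\}$ and all nodes of $U$ are neutral. If $\mathbf w$ lists $U$, then $(u,v,\mathbf w)\equiv(v,u,\mathbf w)$ in $J$. By Lemma B.1(b), one automorphism of $J$ swaps $u,v$ and fixes $U$ pointwise. Composing $\chi$ with it if necessary makes $\chi$ fix the boundary pointwise.

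Thus $\beta$ is a type-preserving bijection from the witnesses for $S$ to the witnesses for $S'$. Dividing by the number of witnesses per child shows that each type with nonempty decoration occurs equally often for $S$ and $S'$. By subtraction within each parallel class, the same holds for empty decorations. Match the children by type and apply Lemma A.4 with $q$ the identity. $\square$

**Lemma B.3.** *Let $S,S'$ be $r$-sets of $G$ with $\Phi(G,S)=\Phi(G,S')$. If $\kappa(G)=0$, or if $\mathrm{Aut}(G)$ moves at most two nodes of $S$, then $S\sim S'$.*

*Proof.* Write $h'_\ell,m'_\ell$ for the values computed on $S'$. The multisets of $h_r$ and $h'_r$ agree. Each state records the previous one, so the multisets agree at every step $\ell\le r$.

Consider the partition of the disjoint union $S\sqcup S'$ by the state at step $\ell$. It has between $1$ and $r$ classes, and each step refines it. There are $r+1$ such partitions, so for some $\ell<r$ the partitions at steps $\ell$ and $\ell+1$ coincide. Define $x\approx y$ by $h_\ell(x)=h'_\ell(y)$. There is a bijection $\beta_0:S\to S'$ with $w\approx\beta_0w$ for all $w$.

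If $x\approx y$, then $h_{\ell+1}(x)=h'_{\ell+1}(y)$. So for all $a,b\in S$ there are $a',b'\in S'$ with
$$c(x,a,b)=c(y,a',b'),\qquad m_\ell(x,a,b)=m'_\ell(y,a',b'). \tag{12}$$
By Equation (8), the second equality gives a bijection $\beta:S\to S'$ such that, for all $w\in S$,
$$w\approx\beta w,\quad (x,w)\sim(y,\beta w),\quad(a,w)\sim(a',\beta w),\quad(b,w)\sim(b',\beta w). \tag{13}$$

**Defect zero.** By Theorem 4.1, the first equality in (12) gives an automorphism sending $(x,a,b)$ to $(y,a',b')$. Together with (13), this shows that $\approx$ is stable. Stability and the conclusion depend only on the group, so we may assume that $G$ is planar.

For $w\in S$, let $D$ and $D'$ be the components containing $w$ and $\beta_0w$. Lemma B.2 gives $(D,S\cap D)\cong(D',S'\cap D')$. Each isomorphism type of a component with a nonempty selected subset therefore accounts for equally many nodes of $S$ and $S'$, and hence for equally many components. The components with no selected node match by subtraction. Thus $S\sim S'$.

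**At most two moved nodes.** Choose $x,a\in S$ so that every other node of $S$ is fixed by $\mathrm{Aut}(G)$. Take $b=a$ and $y=\beta_0x$. By (8) and (12), some automorphism $\gamma$ sends $(x,a)$ to $(y,a')$. For every other $w\in S$, Equation (13) gives $w\sim\beta w$, so $\gamma w=w=\beta w\in S'$. Hence $\gamma S\subseteq S'$, and equality follows from the cardinalities. $\square$

*Proof of Theorem 4.2.* An isomorphism $(G,S)\to(G',S')$ induces a bijection between the index sets of each multiset in Equation (3), Algorithm 1 and Equation (4), and this bijection preserves the entries. So $\Phi$ and $R_k$ are structural.

Conversely, suppose $R_k(G,S)=R_k(G',S')$. If $k\ge\kappa(G)+1$, choose $F\in V^{k-1}$ so that $\mathrm{Aut}(G^F)=\mathrm{Aut}(G)_F$ is planar. Otherwise $k\ge r-1$, and we choose $F\in V^{k-1}$ containing all but at most two nodes of $S$.

By injectivity of $\rho$, there is a tuple $F'$ with $\Phi(G^F,S)=\Phi(G'^{F'},S')$. Undoing the injective poolings shows that some single-node view entry of $G^F$ equals one of $G'^{F'}$. Since $f$ is node-most-expressive, there is an isomorphism $\pi:G'^{F'}\to G^F$. Therefore
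$$\Phi(G^F,S)=\Phi(G^F,\pi S').$$
Lemma B.3, applied to $G^F$, gives $S\sim\pi S'$. Hence $(G,S)\cong(G',S')$. $\square$

*Proof of Theorem 4.4.* We arrange the parity gadgets of Cai et al. (1992) around a cycle.

**The graph.** For each $i\in\mathbb Z_r$, take three classes of nodes, each class with its own feature:
$$\{e_i^0,e_i^1\},\qquad\{z_i^0,z_i^1\},\qquad\{g_i^{ab}:a,b\in\mathbb Z_2\}.$$
Join $g_i^{ab}$ to $e_i^a$, $e_{i+1}^b$ and $z_i^{a+b}$. There are $8r$ nodes, and the maximum degree is $4$. Gadget $i$ consists of the four nodes $g_i^{ab}$ and their six neighbors. Adding $e_0^0,e_0^1$ to each gadget gives a path decomposition of width at most $11$.

An automorphism is determined by its action on the $e$-nodes. The automorphisms are therefore exactly the vectors $\sigma\in\mathbb Z_2^r$, acting by
$$e_i^a\mapsto e_i^{a+\sigma_i},\qquad g_i^{ab}\mapsto g_i^{a+\sigma_i,\,b+\sigma_{i+1}},\qquad z_i^a\mapsto z_i^{a+\sigma_i+\sigma_{i+1}}.$$
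They flip exactly the even subsets of the $z$-pairs.

Let $\mathbf x=(z_i^0)_i$. Let $\mathbf y^{(j)}$ be $\mathbf x$ with entry $j$ replaced by $z_j^1$, and put $\mathbf y=\mathbf y^{(0)}$. By parity, $\mathbf x$ and $\mathbf y$ list non-isomorphic sets. For each $j$, fix an automorphism $\tau_j$ with $\tau_j\mathbf y^{(j)}=\mathbf y$.

**The views agree.** Say that a node with subscript $i$ *blocks* coordinates $i$ and $i+1$. It is fixed by every $\sigma$ that vanishes on those coordinates.

Every $F\in V^{k-1}$ leaves three cyclically consecutive coordinates $j,j+1,j+2$ unblocked. This is clear for $k=1$. For $k\ge2$, at least $2k+1$ unblocked coordinates form at most $k-1$ arcs, so some arc has length at least three. Choose $j$ as a function of the features of $F$.

For $t\in V$, choose $l\in\{j,j+1,j+2\}$ not blocked by $t$, as a function of $j$ and the feature of $t$. The $l$th unit vector fixes $F$ and $t$, and it flips the pair $z_l^0,z_l^1$. Since $\mathbf x$ and $\mathbf y^{(l)}$ differ only in entry $l$,
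$$(F,t,x_i)\sim(F,t,y^{(l)}_i)\qquad\text{for every }i.$$
Let $\sigma$ be the indicator vector of $\{j+1,\dots,l\}$, or zero if $l=j$. It fixes $F$ and maps $\mathbf y^{(l)}$ to $\mathbf y^{(j)}$. Applying $\tau_j\sigma$ gives
$$(F,t,x_i)\sim(\tau_jF,\ \tau_j\sigma t,\ y_i)\qquad\text{for every }i.$$

Our choices depend only on features, which automorphisms preserve. So $F\mapsto\tau_jF$ is a bijection of $V^{k-1}$, and for each fixed $F$ the map $t\mapsto\tau_j\sigma t$ is a bijection of $V$. This proves that (5) is the same for $\mathbf x$ and $\mathbf y$.

**The defect.** The map $R_k$ fails on $G$, so Theorem 4.2 gives $\kappa(G)\ge k$.

For the reverse inequality, fix the $k$ nodes $g_{4s}^{00}$ with $0\le s<k$. Their stabilizer is defined by $\sigma_{4s}=\sigma_{4s+1}=0$ for all such $s$. The free coordinates form separated arcs of length at most two.

We build a planar graph with this group. Give each orbit of the stabilizer its own feature. For each free arc $\{i,i+1\}$, keep the edges of gadget $i$, which is a subdivided $K_4$. These gadgets are disjoint. Delete all other edges. Apart from the $e$-pairs, every nontrivial orbit outside the kept gadgets has two nodes and is flipped by a single free coordinate $\sigma_i$. Attach its two nodes as leaves to $e_i^0$ and $e_i^1$, respectively.

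The resulting graph is planar and is preserved by the stabilizer. Each of its automorphisms is determined by its action on the free $e$-pairs, and the stabilizer realizes all such actions. The two groups are therefore equal, and $\kappa(G)\le k$. $\square$

### B.4 Auxiliary Results and Proofs

We use the decomposition into triconnected components (Tutte, 1966; Hopcroft & Tarjan, 1973). Every 2-connected simple graph $B$ with at least three nodes has a unique such decomposition, with the following properties.

- Each component is a cycle, a simple 3-connected graph, or a *bond*, meaning two nodes joined by at least three parallel edges.
- The components form a tree on which $\mathrm{Aut}(B)$ acts. Those containing a given node form a subtree.
- Each edge of $B$ lies in exactly one component. All other edges are *virtual*. Adjacent components share exactly one virtual edge and its two ends, and these ends separate $B$.
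- If a component $K$ is not a bond, then every connected component of $B-V(K)$ has exactly two neighbors in $K$. The pairs arising in this way are exactly the virtual edges of $K$. Adding these pairs to $B[V(K)]$ gives $K$.

*Proof of Lemma A.3.* We first choose an invariant set $C$.

Suppose $|\partial H|=2$. The boundary edge of $H^+$ lies on a cycle through the interior, and hence in a 2-connected block $B$. The graph $B-\partial H$ is connected, because $H^\circ$ is connected and paths between nodes of a block stay in the block. So the triconnected component containing the boundary edge is not a bond. Let $C$ be its node set.

Suppose $|\partial H|\le1$. If $H$ is a single node, take $C=V(H)$. If $\partial H=\{u\}$, then $u$ is not a cut node, so it lies in a unique block $B$. If $\partial H=\emptyset$, the center of the block-cut tree gives an invariant cut node or an invariant block $B$. In the case of a cut node, let $C$ consist of that node. If $B$ is an edge, take $C=V(B)$. Otherwise, consider the subtree of triconnected components of $B$ that contain $\partial H$. Its center is an invariant component or an invariant virtual edge. Let $C$ be the corresponding node set.

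In all cases, $C$ is invariant and properly contains $\partial H$. If $C$ is a single node or the two ends of a bridge, every child has a one-node boundary, and $C$ is a core.

In the remaining cases, $C$ lies in a 2-connected block $B$. A component of $H-C$ either misses $B$ and has one neighbor in $C$, or contains exactly one component of $B-C$ and has the same two neighbors. There are two possibilities.

- *$C$ is a separating pair of $B$.* The frame is an edge, and at least two children have boundary $C$.
- *$C=V(K)$ for a triconnected component $K$ that is not a bond.* The frame is $K$. It is planar because it is a minor of $H^+$.

In both cases, the two boundary nodes of a child $J$ are joined by a path in $H^+-J^\circ$. In the first case, use another child. In the second, take a path in the frame that avoids the edge $\partial J$, and route its virtual edges through other children. Thus $J^+$ is a minor of $H^+$, and $J$ is a piece. $\square$

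*Proof of Lemma A.4.* The maps combine to a bijection of $V(H)$ that preserves features and the boundary. Edges lying in a child are mapped to edges. If $\partial H$ is an edge, it is mapped to itself.

Every remaining edge is a frame edge that is neither $\partial H$ nor the boundary of a child. Since $q$ preserves $\partial H$ and permutes the boundaries of children, its image is another frame edge of that kind. By the definition of the frame, this image is an edge of $H$. A permutation of the nodes of a finite graph that maps edges to edges is an automorphism. $\square$

*Proof of Lemma A.5.* Write $p(x)=\sum_{u\in\partial J}\lambda_up(u)$, with the positive weights from Appendix A.2. These weights are compatible with isomorphisms, so
$$\sum_{u\in\partial J}\lambda_up(\psi u)=p(\psi x)=Qp(x)=\sum_{u\in\partial J}\lambda_up(qu).$$
Each of $\psi(\partial J)$ and $q(\partial J)$ is a node or an edge of the frame, and their relative interiors meet. They are therefore equal.

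If $x$ is polar, there is either one weight or two unequal weights, so $\psi u=qu$ for all $u\in\partial J$. If $x$ is neutral and the two maps disagree on $\partial J$, precompose $\psi$ with an automorphism of $J$ that fixes $x$ and swaps the boundary nodes. $\square$

## C Related Work

**Representations of node sets.** The expansion and reduction framework, parallel breaking, and the guarantees we improve are due to Bevilacqua et al. (2025). The labeling trick (Zhang et al., 2021) is most expressive at every order, but it runs the model again for each target set. Wang et al. (2025) show that labeling $r-1$ of the targets suffices, and that their subset pooling with one label does not (Proposition 27). Our case $k\ge r-1$ uses the same idea of marking most of the target set. Pooling over all relabelings (Murphy et al., 2019; Srinivasan & Ribeiro, 2020) is most expressive at factorial cost. The outer pooling in Equation (4) is a partial form of it.

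**Planar graphs.** The Weisfeiler–Leman algorithm identifies planar graphs in dimension three (Kiefer et al., 2019), and in fact in dimension two (García et al., 2026). PlanE (Dimitrov et al., 2023) is a complete neural architecture for planar graphs. Applied to a target set, these methods process the whole graph with that set marked. Our reduction sees only embeddings computed before the set was chosen, although its refinement step is in the Weisfeiler–Leman style. Analyzing automorphisms along cut nodes and separating pairs is classical (Babai, 1975; Klavík et al., 2022). The split by face-width in Proposition 3.2 is standard in isomorphism testing on surfaces (see Kawarabayashi, 2015).

**Geometric reconstruction.** Recovering a configuration from distances or inner products with a few anchors underlies completeness results for point clouds (Delle Rose et al., 2023). García et al. (2026) use Gram matrices of low-dimensional representations of planar graphs. We apply this idea to Mani's polytopes at every level of the decomposition.

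**Relational complexity.** The least arity whose orbits determine the orbits of all tuples is the relational complexity of a permutation group (Cherlin et al., 1996). Hartman et al. (2015) bound it by two for finite trees and cographs. In this language, the equivalence of (i) and (iii) in Theorem 4.1 gives the sharp bound three for planar graphs. We know of no earlier statement of this bound.

## D Complexity Analysis

The $k$-node expansion makes $n^k$ calls to $f$. On planar graphs, $n$ calls therefore serve all orders, compared with $\binom n{r-1}$ calls for order $r$ under the earlier guarantee.

For one target set, the first step of Algorithm 1 pools $O(r^3n)$ entries, and each of its $r$ rounds pools $O(r^4)$ entries. Hence $R_k$ pools $O\big(n^{k-1}(r^3n+r^5)\big)$ entries in total, which is $O(r^3n+r^5)$ for single-node breakings.

On planar inputs with discrete features, the assumption on $f$ can be met in polynomial time. For example, let $f(G)_v$ be the three-dimensional Weisfeiler–Leman invariant of $G$ with $v$ individualized. This invariant identifies every colored planar graph (Kiefer et al., 2019).
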